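\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact minimax power for testing the component covariance structure of a high-dimensional mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From $n$ unlabeled observations of a $K$-component normal mixture in dimension $p\gtrsim n$, we test whether every component covariance matrix is spherical. The alternative is the full mixture, whose components have unrelated shapes. Let $\rho$ be the mean squared Frobenius distance, per coordinate, between these shapes and the identity. For every $2\le K=o(n)$ the detection boundary is $\rho\asymp\sqrt{K/n}$. When $K\to\infty$, the minimax power at level $\alpha$ is $\Phi(\sqrt3\,n\rho^2/(4K)-z_\alpha)+o(1)$, and a fourth-degree statistic of the pairwise angles attains it without knowledge of $K$. For $K=2$ we find the whole minimax power curve, which reaches one at $n\rho^2=2$. If $p\asymp n$ and the weights are not too small, the limits are the same for arbitrary unknown component means. Proportionality of the component covariance matrices of a centered mixture is shown to have the same detection boundary.
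\end{abstract}

\section{Introduction}

Consider a sample $x_1,\dots,x_n$ from the $p$-dimensional normal mixture
\begin{equation}\label{model}
P=\sum_{j=1}^K\pi_j\,N(\mu_j,\sigma_j^2V_j),\qquad \tr V_j=p,
\end{equation}
with weights $\pi_j$, means $\mu_j$, scales $\sigma_j>0$ and positive definite shapes $V_j$. The shapes account for about $Kp^2/2$ parameters. Model-based clustering therefore imposes a structure on them (Banfield and Raftery 1993). Two common choices are the \emph{spherical mixture}, where $V_j\equiv I$, and the \emph{scale mixture}, where $V_j\equiv V$ is unknown.

Li and Yao (2018) proposed testing such structures when $p$ is too large for estimation. They showed that John's test breaks down for a mixture, and they built a valid sphericity test. Their analysis makes two reductions: the means are taken as known, and the components share one shape under the alternative as well as under the null. The question then concerns a single matrix, the pooled covariance. Later calibrations of sphericity tests for dependent coordinates also concern this matrix (Hu et al.\ 2019; Yin and Zhou 2026). Optimality theory is available for a single normal population (Cai and Ma 2013; Onatski et al.\ 2013; Hansen et al.\ 2026).

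Once the shapes may differ, their departures from sphericity can cancel in the pooled covariance. Boedihardjo et al.\ (2026) showed at the population level that fourth moments reveal such heterogeneity. Cohen-Steiner and de Vitis (2019) and Kammoun and Couillet (2023) studied kernel clustering by covariance. The latter proved that, for a fixed number of classes, the matrix of squared inner products behaves like a spiked Wigner matrix. Goodness-of-fit tests for high-dimensional elliptical laws were given by Wang and Lopes (2024), Wu et al.\ (2026) and Zhang and Feng (2026). To our knowledge, the best possible power of a structure test against the full mixture \eqref{model} has not been determined, nor has its dependence on $K$.

We measure the departure from sphericity by
\[
\rho=\rho(P)=\frac1p\sum_{j=1}^K\pi_j\tr A_j^2,\qquad A_j=V_j-I .
\]
In this normalization, the boundary for testing the identity in a single population is $\rho\asymp1/n$ (Cai and Ma 2013). Table~\ref{tab} summarizes our results for mixtures. In particular, any fixed departure is detected as soon as the average cluster size $n/K$ tends to infinity, however slowly, and however large $p$ is.

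\begin{table}[ht]\centering
\caption{Detection boundaries and limiting minimax powers at level $\alpha$.}\label{tab}
\medskip
\begin{tabular}{llll}\hline
Null structure&Components&Boundary&Minimax power\\\hline
Spherical&$K\to\infty$, $K=o(n)$&$\sqrt{K/n}$&$\Phi(\sqrt3\,n\rho^2/(4K)-z_\alpha)$\\
Spherical&$K=2$&$1/\sqrt n$&exact; equal to one if and only if $n\rho^2\ge2$\\
Spherical&$K\ge3$ fixed&$1/\sqrt n$&exact outside $2\le n\rho^2<2(K-1)^2$\\
Scale&$2\le K=o(n)$&$\sqrt{K/n}$&constant not determined\\\hline
\end{tabular}
\end{table}

The scale mixtures of Li and Yao play a second role here. The average of $N(0,V)$ over all rotations is exactly a spherical scale mixture. Its discretization is a least favourable null distribution, and it removes all the information in the lengths of the observations.

Section~\ref{sec:theory} develops the limit theory of our statistics. Section~\ref{sec:sph} gives the minimax results for sphericity, and Section~\ref{sec:scale} treats the scale mixture. Proofs are collected in Section~\ref{sec:proofs}.

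\section{High-dimensional theory for the pairwise angles}\label{sec:theory}

\subsection{Assumptions and removal of the means}

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm. The label of an observation is $J$, and $J'$ is an independent copy. Zero weights are allowed.

\medskip\noindent\emph{Assumption} (a). $n\to\infty$, $n=O(p)$ and $2\le K=o(n)$.

\medskip\noindent\emph{Assumption} (b). $\max_j\|V_j\|\le\kappa$ for a fixed $\kappa>1$.

\medskip\noindent\emph{Assumption} (c). One of the following two models is adopted.
\begin{itemize}
\item[(c1)] All the means are zero, and the weights are arbitrary.
\item[(c2)] The means are arbitrary, $p=O(n)$, $K\le n^{1/10}$, and every nonzero weight is at least $n^{-1/10}$.
\end{itemize}

The scales are unrestricted. Limits are taken along arbitrary sequences of mixtures, so they hold uniformly. Call a sequence satisfying (a) and (b) \emph{reduced} if, for some $D=D_n$,
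\begin{equation}\label{reduced}
1+\max_j|\mu_j|^2/\sigma_j^2\le D\le n^{1/9},\qquad D^4K=o(n).
\end{equation}
Under (c1) this holds with $D=1$. Under (c2), we set aside $n_0=\lfloor n/\log n\rfloor$ pilot observations and project the others on the orthogonal complement of their span.

\begin{proposition}\label{p:means}
Suppose that (a), (b) and (c2) hold. With probability tending to one, the projected data are, given the pilot, a sample of size $n-n_0$ from a reduced mixture in dimension $p-n_0$, with $2\kappa$ in place of $\kappa$. This mixture is spherical if $P$ is, and its departure from sphericity is at least $(1-o(1))\rho-O(K/p)$.
\end{proposition}

Under (c2), our tests are applied to the projected data.

\subsection{CLT for the angular statistics}

Let $u_i=x_i/|x_i|$ and $\xi_{ij}=\sqrt p\,u_i^\top u_j$. Consider the Gegenbauer polynomials
\[
h_2(\xi)=c_{2}(\xi^2-1),\qquad h_4(\xi)=c_{4}\Big(\xi^4-\frac{6p}{p+4}\xi^2+\frac{3p^2}{(p+2)(p+4)}\Big).
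\]
The constants $c_l>0$ give unit variance for uniform directions, so that $c_l^2\to1/l!$. Put $d=(p-1)(p+2)/2$ and $(n)_k=n!/(n-k)!$, and define
\[
W_1=\binom n2^{-1/2}\sum_{i<j}h_2(\xi_{ij}),\qquad W_2=\binom n2^{-1/2}\sum_{i<j}h_4(\xi_{ij}),
\]
\[
W_k=\frac1{\sqrt{2k(n)_k}}\sum_{i_1,\dots,i_k\ \rm distinct}\Big\{h_2(\xi_{i_1i_2})h_2(\xi_{i_2i_3})\cdots h_2(\xi_{i_ki_1})-d^{1-k/2}\Big\},\quad k\ge3 .
\]
Here $W_1$ is the sign statistic for sphericity (Paindaveine and Verdebout 2016), and $W_2$ is a Sobolev statistic (Gin\'e 1975; see Ebner et al.\ 2025 for high dimensions). The others adapt the cycle statistics of block models (Mossel et al.\ 2015; Banerjee 2018).

The signal carried by $W_2$ is
\begin{equation}\label{eta}
\eta=p^{-2}\,\E(\tr A_JA_{J'})^2\ \ge\ \rho^2/K .
\end{equation}
The inequality holds because $\E(A_J\otimes A_J)$, as an operator on matrices, has rank at most $K$, trace $p\rho$ and squared Frobenius norm $p^2\eta$.

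\begin{proposition}\label{p:W2}
For reduced mixtures,
\[
\E W_2=(1+o(1))\tfrac{\sqrt3}{4}\,n\eta+o(1),\qquad \Var W_2=O(1+\E W_2).
\]
If $n\eta=O(1)$, then $W_2-\E W_2\xrightarrow{D}N(0,1)$.
\end{proposition}

For fixed $K$, call a reduced sequence \emph{local} if $n\eta=O(1)$ and $\E W_1\le2n^{1/3}$. With $r=K-1$ and $\lambda>0$, let
\[
s_2=\tfrac{\sqrt3}2\,r\lambda^2,\qquad s_k=r\lambda^k/\sqrt{2k}\quad(k\ge3).
\]

\begin{proposition}\label{p:cycles}
Consider reduced mixtures with $K$ fixed, and fix $N\ge2$.
\begin{itemize}
\item[1)] $\Var W_1=O(1+\E W_1)$. If $\E A_J=0$, then $\E W_1=O(D^2)$.
\item[2)] Along a local sequence, $(W_k-\E W_k)_{2\le k\le N}\xrightarrow{D}N(0,I_{N-1})$.
\item[3)] Let $k\ge2$. If $\rho=0$, then $\E W_k\to0$. Along a local sequence with $\liminf n\rho^2\ge2r^2\lambda^2$, we have $\liminf\E W_k\ge s_k$.
\end{itemize}
\end{proposition}

\section{Testing the sphericity of the components}\label{sec:sph}

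\subsection{Failure of the pooled covariance matrix}

Within the model given by (a)--(c), we test
\[
H_0:\rho(P)=0\qquad\text{against}\qquad H_1:\rho(P)\ge\rho_n .
\]
Take $P=\frac12N(0,I+A)+\frac12N(0,I-A)$ with $\tr A=0$. Its pooled covariance is $I$, even when $\rho$ is of order one. The statistic of Li and Yao (2018) has mean zero at such a $P$, so a different statistic is needed.

Fix $\alpha\in(0,1)$ and let $\Phi(z_\alpha)=1-\alpha$, where $\Phi$ is the standard normal distribution function. The minimax power is
\[
\beta_n=\sup\Big\{\inf_{P\in H_1}\E_P\phi\ :\ 0\le\phi\le1,\ \sup_{P\in H_0}\E_P\phi\le\alpha\Big\},
\]
with $\beta_n=1$ if $H_1$ is empty.

\subsection{An optimal test for many components}

\begin{theorem}\label{t:many}
Suppose that (a)--(c) hold, $K\to\infty$ and $n\rho_n^2/K\to t\in[0,\infty]$. Then
\[
\beta_n\longrightarrow\Phi\Big(\frac{\sqrt3}4\,t-z_\alpha\Big).
\]
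The test that rejects when $W_2>z_\alpha$ has asymptotic level $\alpha$ and attains this power, both uniformly.
\end{theorem}

The test uses neither $K$ nor $\rho_n$ and takes $O(n^2p)$ operations. Under (c1) its null law is the same for all spherically symmetric populations without an atom at zero, so it can be calibrated exactly.

The condition $K=o(n)$ is necessary. Suppose that, under (c1), every fixed departure could be detected consistently with $K\ge cn$. Then so could some $\rho_n$ tending slowly to zero. This contradicts the theorem applied to the submodel with $\lceil n\rho_n\rceil$ components, for which $t=0$.

\subsection{A fixed number of components}

When $K$ is fixed, cycles of all lengths carry information. Put
\[
s^2=\sum_{k\ge2}s_k^2=\frac{r^2}{2}\big\{-\log(1-\lambda^2)-\lambda^2+\lambda^4\big\}\quad(0\le\lambda<1),\qquad s=\infty\quad(\lambda\ge1).
\]

\begin{theorem}\label{t:fixed}
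Suppose that (a)--(c) hold, $K=r+1$ is fixed and $n\rho_n^2\to2r^2\lambda^2$ with $\lambda\in[0,\infty]$. Then $\liminf\beta_n\ge\Phi(s-z_\alpha)$. Moreover,
\[
\beta_n\longrightarrow\Phi(s-z_\alpha)\qquad\text{if }\lambda<1/r\text{ or }\lambda\ge1 .
\]
For $K=2$ this covers every $\lambda$.
\end{theorem}

A transition at $\lambda=1$ is what the spiked Wigner picture of Kammoun and Couillet (2023) suggests. The theorem supplies the power curve, uniformity over both hypotheses, and optimality among all tests. We have not determined the limit for $K\ge3$ and $1/r\le\lambda<1$.

By passing to subsequences, the two theorems give the boundary for every $K$ allowed by (a)--(c): $\beta_n\to\alpha$ if $n\rho_n^2/K\to0$, and $\beta_n\to1$ if $n\rho_n^2/K\to\infty$.

\section{Testing the scale mixture structure}\label{sec:scale}

The assumption of a common unknown shape can itself be tested. Let
\[
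\rho^*(P)=p^{-1}\E|V_J-\E V_J|^2,\qquad S_n=\overline{\xi^4}-3\big(\overline{\xi^2}\big)^2,
\]
where the bars are averages over pairs $i<j$. Let $\beta_n^*$ be the minimax power for testing $\rho^*=0$ against $\rho^*\ge\rho_n$.

\begin{theorem}\label{t:scale}
Suppose that (a), (b) and (c1) hold. If $n\rho_n^2/K\to0$, then $\beta_n^*\to\alpha$. If $n\rho_n^2/K\to\infty$, then $\beta_n^*\to1$. In the second case it suffices to reject when $nS_n$ exceeds a constant depending on $\alpha$, $\kappa$ and $\sup n/p$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

Constants $C$ and $c$ may depend on the bounds in the assumptions and on quantities held fixed as $n\to\infty$.

\subsection{Two key lemmas}

Let $\cS_l$ be the space of symmetric traceless tensors of order $l$. Its dimension is $d_l\sim p^l/l!$, and $d_2=d$. Write $T^\circ$ for the orthogonal projection of $T$ on $\cS_l$. For $l=2,4$, put $\psi_l(u)=\gamma_l\,p^{l/2}(u^{\otimes l})^\circ$, normalized to have identity covariance for uniform $u$. Then $\gamma_l^2\to1/l!$, and the addition formula for spherical harmonics gives
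\[
|\psi_l(u)|^2=d_l,\qquad h_l(\xi_{ij})=\ip{\psi_l(u_i)}{\psi_l(u_j)}/\sqrt{d_l}.
\]

For a random $A\in\cS_2$, let $\Psi$ be the full symmetrization of $\E(A\otimes A)$. With $A'$ an independent copy,
\begin{equation}\label{Psi}
|\Psi|^2=\tfrac13\E(\tr AA')^2+O(|\E A^2|^2),\qquad |\Psi-\Psi^\circ|^2\le C|\E A^2|^2/p .
\end{equation}
Indeed, the remainder in the first formula is $\frac23\E\tr(AA'AA')$, and $|\tr(AA'AA')|\le\tr(A^2A'^2)$. For the second, the complement of $\cS_4$ among symmetric tensors consists of the symmetrizations of $I\otimes B$ with $B$ symmetric. Such a tensor has squared norm at least $p|B|^2/6$, and its inner product with $\Psi$ is $\frac23\tr(B\,\E A^2)$.

\begin{lemma}\label{l:mom}
For a reduced mixture, write $\psi_2=\gamma_2A_J+\ep_2$ and $\psi_4=3\gamma_4(A_J\otimes A_J)^\circ+\ep_4$. Conditionally on the labels, for every fixed $q$ and every unit tensor $T$,
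\[
\|\ip{\ep_2}T\|_q\le CD,\qquad\|\ip{\ep_4}T\|_q\le CD(D+|A_J|),\qquad\|\xi_{12}\|_q\le C .
\]
If $\rho\to0$, any fixed finite family of the $\xi_{ij}$, $i<j$, converges with all moments to independent standard normal variables.
\end{lemma}

\begin{proof}
Directions do not depend on scales. So take $x=\nu+V^{1/2}z$, with $z$ standard normal, $V=I+A$ and $|\nu|^2\le D$. At least $p/(2\kappa)$ eigenvalues of $V$ exceed $1/2$, whence $\|p/|x|^2\|_q\le C$. Gaussian hypercontractivity then gives
\begin{equation}\label{shell}
\big\|\,p/|x|^2-1\big\|_q\le Cp^{-1/2}.
\end{equation}
Let $x^{[k]}$ be the $k$th Wick power of $x$ relative to $V$. Expanding in powers of $\nu$ shows that $\|\ip S{x^{[k]}}\|_q\le CD^{k/2}|S|$. For traceless $T$,
\begin{align*}
\ip T{x^{\otimes2}}&=\ip TA+\ip T{x^{[2]}},\\
\ip T{x^{\otimes4}}&=3\ip T{A\otimes A}+6\ip T{A\otimes x^{[2]}}+\ip T{x^{[4]}} .
\end{align*}
Multiply by $p/|x|^2$ and by its square, respectively. By \eqref{shell} and $|A|\le C\sqrt p$, the first two bounds follow. The third follows from $\|x_1^\top x_2\|_q\le C\sqrt p$.

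Given the labels and $x_1,\dots,x_{j-1}$, the vector $(x_i^\top x_j/\sqrt p)_{i<j}$ is normal. Its mean tends to zero in probability. Its covariance $(x_i^\top V_{J_j}x_{i'}/p)$ tends to $I$ in probability when $\rho\to0$. Induction on $j$ finishes the proof.
\end{proof}

The kernel of $W_2$ is $f=h_4(\xi_{12})$, and that of $W_k$ is $f=h_2(\xi_{12})\cdots h_2(\xi_{k1})$.

\begin{lemma}\label{l:clt}
Consider reduced mixtures with $\rho\to0$. Suppose that, for $2\le k\le N$, the kernel of $W_k$ satisfies
\begin{equation}\label{proj}
n^{k-|S|}\,\Var\,\E(f\mid u_i,\,i\in S)\to0\qquad\text{for all }\emptyset\ne S\subsetneq\{1,\dots,k\}.
\end{equation}
Then $(W_k-\E W_k)_{2\le k\le N}\xrightarrow{D}N(0,I_{N-1})$.
\end{lemma}

\begin{proof}
The Hoeffding component of $f$ indexed by $S$ contributes to $W_k$ a variance bounded by a constant times \eqref{proj}. We may thus replace $f$ by its completely degenerate component $\tilde f$. By Lemma~\ref{l:mom}, $\E f\to0$ and $f$ is bounded in every $L^q$. Hence $\tilde f-f\to0$ in $L^2$, and in every $L^q$ by interpolation.

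Expand a mixed moment of the degenerate statistics. A term in which some index occurs once vanishes. The other terms in which some index occurs more than twice contribute $O(n^{-1/2})$. In the finitely many remaining patterns, each index belongs to exactly two factors. There we may, in the limit, replace $\tilde f$ by $f$, the $\xi_{ij}$ by independent normals, and the $h_l$ by Hermite polynomials. The expectation is then zero unless every edge occurs twice with the same polynomial. Since each factor is a connected graph, the factors must then be matched in identical pairs. Counting these matchings gives the moments of independent standard normals.
\end{proof}

\subsection{Proof of Proposition \ref{p:means}}

Let $\Pi$ be the projection on the span of the pilot, and $\Pi^\perp=I-\Pi$. With probability tending to one, each component of positive weight has at least $n_0n^{-1/10}/2$ pilot observations. Their average $\bar x_j$ lies in the span. So, with probability tending to one,
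\[
|\Pi^\perp\mu_j|^2\le|\bar x_j-\mu_j|^2\le C\sigma_j^2\,n^{1/10}\log n\quad\text{for all such }j .
\]
As $\tr(\Pi^\perp V_j)=p-O(n_0)$, this gives \eqref{reduced} and the bound $2\kappa$. Sphericity is preserved by projection.

The traceless part of $V_j$ compressed to the range of $\Pi^\perp$ has squared norm
\[
|\Pi^\perp A_j\Pi^\perp|^2-\frac{(\tr A_j\Pi)^2}{p-n_0}\ge\Big(1-\frac{n_0}{p-n_0}\Big)|A_j|^2-2\tr(A_j^2\Pi).
\]
Let $Z$ have the columns $(x_i-\mu_{J_i})/\sigma_{J_i}$, $i\le n_0$. Given the labels and a unit vector $v$, the vector $Zv$ is normal, with a covariance of trace $p$ and norm at most $\kappa$. Hence $\Pr(||Zv|^2-p|>p/4)\le2e^{-cp}$. A $1/4$-net of size $9^{n_0}$ shows that $Z^\top Z\succeq pI/2$ with probability tending to one. On this event $\Pi\preceq2ZZ^\top/p+\Pi_1$, where $\Pi_1$ is a projection of rank at most $K$ that accounts for the means. By Markov's inequality,
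\[
\sum_j\pi_j\tr(A_j^2\Pi)\le O_P(n_0\rho)+\kappa^2K .
\]
Since $n_0=o(p)$, the last assertion follows.\qed

\subsection{Proof of Proposition \ref{p:W2}}

We have $\E W_2=\binom n2^{1/2}d_4^{-1/2}|\E\psi_4|^2$. Lemma~\ref{l:mom}, \eqref{Psi} and $|\E A_J^2|^2\le Cp\rho$ give
\[
|\E\psi_4|=\gamma_4\,p\sqrt{3\eta}+O(D^2+D\sqrt{p\rho}).
\]
Therefore
\[
(\E W_2)^{1/2}=(1+o(1))\big(\tfrac{\sqrt3}4n\eta\big)^{1/2}+O(D^2n^{-1/2}+D\sqrt\rho).
\]
By \eqref{eta}, $D\sqrt\rho\le(D^4K/n)^{1/4}(n\eta)^{1/4}$. The formula for the mean follows from \eqref{reduced}.

Next, Lemma~\ref{l:mom} yields $\|\E\psi_4\otimes\psi_4\|\le C(\E|A_J|^4+D^4)\le C(p^2\rho+D^4)$. Thus
\[
n\Var\,\E(h_4(\xi_{12})\mid u_1)\le\frac n{d_4}\|\E\psi_4\otimes\psi_4\|\,|\E\psi_4|^2\le C(\rho+D^4/p^2)\,\E W_2 .
\]
Together with $\E h_4(\xi_{12})^2\le C$, this bounds the variance. If $n\eta=O(1)$, then $\rho\to0$ by \eqref{eta}. The last display then gives \eqref{proj}, and Lemma~\ref{l:clt} applies with $N=2$.\qed

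\subsection{Proof of Proposition \ref{p:cycles}}

Let $M=\E\psi_2\otimes\psi_2$, so that $\tr M=d$. The polynomial $h_2^2-1$ is a combination of $h_2$ and $h_4$ with bounded coefficients. With Lemma~\ref{l:mom}, this gives
\begin{equation}\label{M}
\|M\|\le C(p\rho+D^2),\qquad|M-I|^2=d\,\{\E h_2(\xi_{12})^2-1\}\le Cd\,(\E W_1+\E W_2)/n .
\end{equation}

\emph{Part} 1). We have $\E W_1\asymp n|\E\psi_2|^2/p$, and $|\E\psi_2-\gamma_2\E A_J|\le CD$. Moreover $\Var W_1\le C+Cn\|M\||\E\psi_2|^2/d$, where $\|M\|\le Cp$. Both claims follow.

\emph{Part} 2). Along a local sequence,
\[
\rho=O(n^{-1/2}),\quad\|M\|=O(p/\sqrt n),\quad|M-I|=O(pn^{-1/3}),\quad|M|=O(p).
\]
Let $B$ be a symmetric operator on $\cS_2$ with $\|B\|=O(1/p)$ and nuclear norm $\|B\|_*$. We claim that
\begin{equation}\label{bil}
\begin{split}
\|\ip{\psi_2(u_1)}{B\psi_2(u_2)}\|_q&\le o(1)+CD^2|B|,\\
\|\ip{\psi_2(u_1)}{B\psi_2(u_1)}\|_q&\le o(1)+CD^2\|B\|_* .
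\end{split}
\end{equation}
Substitute $\psi_2=\gamma_2A_J+\ep_2$. The terms without $\ep_2$ tend to zero because $|A_J|^2/p$ is bounded and has mean $\rho\to0$. The terms with one $\ep_2$ are $O(D/\sqrt p)$. For those with two, diagonalize $B$ and use Lemma~\ref{l:mom} with Minkowski's inequality. In the first line, condition on $u_2$ and the labels beforehand. This proves \eqref{bil}.

We now check \eqref{proj} for $k\ge3$. Put $B_l=n^{(l-1)/2}d^{-l/2}M^{l-1}$. If $|S|\ge2$, the set $S$ cuts the cycle into arcs. The variable $n^{(k-|S|)/2}\E(f\mid u_i,i\in S)$ is the product of $\ip{\psi_2(u_i)}{B_l\psi_2(u_j)}$ over these arcs, where $i,j$ are the ends and $l$ is the length. Factors with $l=1$ equal $h_2(\xi_{ij})$ and are bounded in every $L^q$. For $l\ge2$ we have $\|B_l\|=O(1/p)$ and $|B_l|=O(\sqrt n/p)$, so the factor tends to zero in every $L^q$. At least one arc has $l\ge2$, and H\"older's inequality gives \eqref{proj}.

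If $|S|=1$, use that $|\psi_2|^2$ is constant. It suffices to apply the second line of \eqref{bil} to $B=n^{(k-1)/2}d^{-k/2}(M^{k-1}-I)$. Here $\|B\|=O(1/p)$ and
\[
\|B\|_*\le n^{(k-1)/2}d^{-k/2}|M-I|\,|I+M+\dots+M^{k-2}|=O(n^{2/3}/p)=o(D^{-2}).
\]
The case $k=2$ was checked above, so Lemma~\ref{l:clt} applies.

\emph{Part} 3). Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $M$, and $\varphi(x)=x^k-1-k(x-1)$. Since $\tr M=d$, for $k\ge3$,
\[
\E W_k=\{(n)_k/2k\}^{1/2}\,d^{-k/2}\sum_i\varphi(\theta_i),\qquad0\le\varphi(x)\le C(1+x)^{k-2}(x-1)^2\quad(x\ge0).
\]
If $\rho=0$, then $\E W_2\to0$, and \eqref{M} gives $0\le\E W_k\le C(D^2\sqrt n/p)^{k-2}D^2\to0$.

Now let the sequence be local with $\rho\asymp n^{-1/2}$. Then $D^2$ and $|\E\psi_2|^2$ are $o(p\rho)$. So $\Cov(A_J)$ has trace $(1+o(1))p\rho$, and its rank is at most $r$. This improves \eqref{eta} to $\eta\ge(1-o(1))\rho^2/r$ and settles $k=2$. Likewise $M\succeq\Cov\{\E(\psi_2\mid J)\}$, which has rank at most $r$ and trace $(1+o(1))p\rho/2$. Thus $\theta_1+\dots+\theta_r\ge(1-o(1))p\rho/2\to\infty$. By convexity,
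\[
\sum_i\varphi(\theta_i)\ge(1-o(1))\,r\,(p\rho/2r)^k ,
\]
and $\liminf\E W_k\ge s_k$ follows from $d\sim p^2/2$.\qed

\subsection{Attainment of the powers in Theorems \ref{t:many} and \ref{t:fixed}}

Since $K/p=o(\sqrt{K/n})$, Proposition~\ref{p:means} allows us to assume that the mixtures are reduced. Every sequence of them has a subsequence along which $n\eta$ is bounded or tends to infinity. In the first case the CLT of Proposition~\ref{p:W2} applies. In the second, $W_2\to\infty$ in probability. With \eqref{eta}, this proves the level and the lower bound on the power of the test in Theorem~\ref{t:many}.

For fixed $K$ and $0<\lambda<\infty$, put $s_{(N)}^2=\sum_{k=2}^Ns_k^2$ and $T_N=\sum_{k=2}^Ns_kW_k/s_{(N)}$. Reject when
\[
W_1>n^{1/3},\quad\text{or}\quad W_2>b,\quad\text{or}\quad T_N>z_\alpha .
\]
Null sequences are local, and Proposition~\ref{p:cycles} bounds the asymptotic level by $\alpha+1-\Phi(b)$. A sequence of alternatives has a subsequence along which $\E W_1>2n^{1/3}$, or $n\eta\to\infty$, or which is local. The power tends to one in the first two cases. In the third it is at least $\Phi(s_{(N)}-z_\alpha)-o(1)$.

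In both theorems, a slightly smaller nominal level gives level at most $\alpha$ for large $n$. Letting $b,N\to\infty$ proves the lower bounds on $\beta_n$. As $\beta_n\ge\alpha$ is monotone in $\rho_n$, it remains to prove the upper bounds for $0<t<\infty$ and for $0<\lambda<1/r$.

\subsection{The least favourable null distribution}

In this and the next three subsections, $\rho=\rho_n\asymp\sqrt{K/n}\to0$. Let $\ell_A$ be the density of $N(0,I+A)$ relative to $N(0,I)$. Inner products of functions are taken in $L^2(N(0,I))$, where
\begin{equation}\label{det}
\ip{\ell_A}{\ell_B}=\det(I-AB)^{-1/2}.
\end{equation}
The letter $O$ denotes an independent Haar element of $SO(p)$.

\begin{lemma}\label{l:null}
Let $A\in\cS_2$ be random with $\|A\|\le C\sqrt\rho$, and let $\bar\ell=\E\ell_{OAO^\top}$. Then:
\begin{itemize}
\item[1)] $\bar\ell\ge e^{-C\rho}$ everywhere.
\item[2)] $\|\bar\ell-1-p^{-1}\E|A|^2F\|_2\le C\rho^{3/2}$, where $F$ depends only on $p$ and $\|F\|_2\le C$.
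\item[3)] Some centered spherical mixture with at most $K$ components has a relative density $\ell_0$ with $\|\bar\ell-\ell_0\|_2^2\le(C\rho)^{2K}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tau=u^\top Au$, with $u$ independent and uniform on the sphere. For $x=(I+A)^{1/2}z$, the variable $|x|^2$ is distributed as $(1+\tau)\chi_p^2$ with independent factors. A spherically symmetric law is determined by its radius, so
\[
\bar\ell=\E\ell_{\tau I},\qquad\log\ell_{\tau I}(x)=-\frac p2\log(1+\tau)+\frac{\tau|x|^2}{2(1+\tau)} .
\]
Here $\E\tau=0$ and $\E\tau^2=2\E|A|^2/\{p(p+2)\}$. Jensen's inequality with the probability weight $1+\tau$ eliminates $x$:
\[
\log\bar\ell\ge\E\Big\{(1+\tau)\log\frac{\ell_{\tau I}}{1+\tau}\Big\}=-\Big(\frac p2+1\Big)\E(1+\tau)\log(1+\tau)\ge-\frac{\E|A|^2}p .
\]
This is 1).

Use the Laguerre expansion $\ell_{\tau I}=\sum_j\tau^j\mathcal L_j$. By \eqref{det}, the $\mathcal L_j$ are orthogonal, with $\|\mathcal L_j\|_2^2=\binom{p/2+j-1}j\le\{C\max(p/j,1)\}^j$. Concentration on the sphere and $|\tau|\le\|A\|$ give $\|\tau\|_j^2\le C\rho\min(j/p,1)$. Hence
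\begin{equation}\label{lag}
(\E|\tau|^j)^2\,\|\mathcal L_j\|_2^2\le(C\rho)^j ,
\end{equation}
and 2) follows by summing over $j\ge3$.

For 3) we match moments, as in Wu and Yang (2020). Let $\tilde\tau$ follow the $K$-point Gauss quadrature of the law of $\tau$, and put $\ell_0=\E\ell_{\tilde\tau I}$. The moments agree up to order $2K-1$. The quadrature error for a function is a nonnegative multiple of its $2K$th derivative at some point, so $\E\tilde\tau^j\le\E\tau^j$ for even $j$. Thus $\|\tilde\tau\|_j\le\|\tau\|_{j+1}$ for all $j$, and $\tilde\tau$ also satisfies \eqref{lag}. Summing over $j\ge2K$ gives 3).
\end{proof}

Let $P_0$ be the law of $n$ observations from $\bar\ell$. Since $n(C\rho)^{2K}\le n(C'K/n)^K\to0$, parts 1) and 3) show that $P_0$ is within $o(1)$ in total variation of a sample from a member of $H_0$. Under (c2) we use only two nodes, which suffices because $n\rho^4\to0$. Their weights stay away from zero, because $|A|^2\asymp p\rho$ for our priors and so $\tau$ has bounded skewness. Consequently \emph{every level $\alpha$ test has size at most $\alpha+o(1)$ under $P_0$.}

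The next lemma turns a second moment into a power bound. The argument is the one behind small subgraph conditioning (Janson 1995).

\begin{lemma}\label{l:np}
Let $P_1$ be a law of the sample within $o(1)$ in total variation of $L\,dP_0$, where $L\ge0$ and $\limsup\E_0L^2\le e^{a^2}$. Suppose that $T\xrightarrow{D}N(0,1)$ under $P_0$, and that $\liminf P_1(T>x)\ge\Phi(b-x)$ for all $x$, with $0<b\le a$. Then tests of size at most $\alpha+o(1)$ under $P_0$ have power under $P_1$ at most
\[
\Phi(b-z_\alpha)+(e^{a^2}-e^{b^2})^{1/2}+o(1).
\]
\end{lemma}

\begin{proof}
Let $L_R=\min(e^{bT-b^2/2},R)$, a bounded increasing function of $T$. Then $\limsup\E_0\phi L_R\le\Phi(b-z_\alpha)$. As $n\to\infty$ and then $R\to\infty$, we have $\E_0L_R^2\to e^{b^2}$ and $\liminf\E_0LL_R\ge e^{b^2}$. Hence $\limsup\E_0(L-L_R)^2\le e^{a^2}-e^{b^2}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

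\subsection{The overlap of two mixtures}

Fix $m\ge2$. A \emph{configuration} is a tuple $\omega=(A_1,\dots,A_m)$ in $\cS_2$ with $\sum_aA_a=0$ and $\|A_a\|\le C\sqrt\rho$. Write $\av$ for an average over the indices, $\ell_\omega=\av\ell_{A_a}$, and $O\omega=(OA_aO^\top)_a$. Let $\Psi_\omega$ be the symmetrization of $\av A_a\otimes A_a$.

Given a second configuration $\omega'=(B_b)$, put $Z_{ab}=OA_aO^\top B_b$ and
\[
X_{ab}=\tfrac12\tr Z_{ab},\qquad R_{ab}=\sum_{k\ge2}\frac{\tr Z_{ab}^k}{2k},\qquad\Lambda=\ip{\ell_{O\omega}}{\ell_{\omega'}}=\av e^{X_{ab}+R_{ab}},
\]
\[
Q=\av\big(\tfrac12X_{ab}^2+\tfrac14\tr Z_{ab}^2\big)=\tfrac38\ip{\Psi_{O\omega}}{\Psi_{\omega'}} .
\]
Let $X=\max|X_{ab}|$ and $R=\max|R_{ab}|$. Since $\av X_{ab}=0$, Hoeffding's lemma gives
\begin{equation}\label{Lam}
0\le\Lambda\le\exp\{R+\min(X,X^2/2)\}.
\end{equation}

\begin{lemma}\label{l:overlap}
Uniformly in the two configurations, $\E_O\Lambda=1+O(\rho^2)$. For $v\ge0$ and fixed $q$,
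\[
\E_Oe^{vX}\le Ce^{Cv^2\rho^2},\qquad\E_Oe^{vR}\le Ce^{Cv\rho^2+Cv^2\rho^4},
\]
\[
\|Q\|_q\le C\rho^2,\qquad\|\Lambda-\E_O\Lambda-(Q-\E_OQ)\|_q\le C\rho^3 .
\]
\end{lemma}

\begin{proof}
Averaging over $O$ projects on the radial functions. So Lemma~\ref{l:null}, part 2), gives $\E_Oe^{X_{ab}+R_{ab}}=1+O(\rho^2)$.

We use the Gromov--Milman inequality: if $F$ is $L$-Lipschitz on $SO(p)$ in the Frobenius metric, then $\E e^{v(F-\E F)}\le e^{Cv^2L^2/p}$ for all real $v$ (Anderson et al.\ 2010, Section 4.4). By differentiation, $\tr Z_{ab}^k/(2k)$ is $\sqrt p\,(C\rho)^k$-Lipschitz. Thus $X_{ab}$, $R_{ab}$ and $R_{ab}-\frac14\tr Z_{ab}^2$ are sub-Gaussian about their means, with scales $C\rho$, $C\rho^2$ and $C\rho^3$. Also $\E_OX_{ab}=0$, so
\[
\E_OR_{ab}\le\log\E_Oe^{X_{ab}+R_{ab}}\le\E_OR_{ab}+C\rho^2 ,
\]
and $\E_OR_{ab}=O(\rho^2)$. This proves the first three bounds. Taylor's formula gives $\Lambda=1+\av(R_{ab}+X_{ab}^2/2)+O_{L^q}(\rho^3)$, which proves the last.
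\end{proof}

Now draw $\omega,\omega'$ independently from a rotation invariant prior under which $|A_a|^2=(1+o(1))p\rho$ uniformly. By invariance, the preceding bounds apply to $\Lambda=\ip{\ell_\omega}{\ell_{\omega'}}$. Let $\bar\ell=\E\ell_\omega$, which is of the form treated in Lemma~\ref{l:null}, and define
\[
y=\ip{\ell_\omega/\bar\ell}{\ell_{\omega'}}-1=\ip{(\ell_\omega-\bar\ell)/\bar\ell}{\ell_{\omega'}-\bar\ell},\qquad Y=\ip{\ell_\omega-\bar\ell}{\ell_{\omega'}-\bar\ell}.
\]
Then $y\ge-1$ and $\E(y\mid\omega)=0$. Separating the radial parts and using Lemma~\ref{l:null}, part 2), gives
\begin{equation}\label{Y}
Y=\Lambda-\E_O\Lambda+o(\rho^2)\quad\text{uniformly}.
\end{equation}

Let $\gamma=e^{C\rho}\ge\sup1/\bar\ell$. For an integer $l\ge1$, the moment $\E y^l$ is the Gaussian integral of
\[
\Big\{\E\prod_{i\le l}(\ell_\omega-\bar\ell)(x_i)\Big\}^2\Big/\prod_{i\le l}\bar\ell(x_i),
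\]
and $\E Y^l$ is the same integral without the denominator. Hence $0\le\E y^l\le\gamma^l\E Y^l$. In the same way, $0\preceq y\preceq\gamma Y$ as integral operators. The binomial formula, \eqref{Lam}, \eqref{Y} and Bernoulli's inequality now give, for every integer $i\ge1$,
\begin{equation}\label{cmp}
\E(1+y)^i\le\E(1+\gamma Y)^i,\qquad|1+\gamma Y|\le\exp\big[\gamma\{R+\min(X,X^2/2)+C\rho^2\}\big].
\end{equation}

\subsection{End of the proof of Theorem \ref{t:many}}

\emph{Step 1: the prior.} Fix $m$, and put $r=m-1$ and $g=\lfloor K/m\rfloor$. Let $E_1,\dots,E_m$ be mutually orthogonal projections of rank $\lfloor p/m\rfloor$. Let $\omega_0$ consist of the matrices $mE_a-\sum_bE_b$, rescaled so that $|A_a|^2=p\rho$. Then $\av(\tr A_aA_b)^2=p^2\rho^2/r$. For independent Haar rotations $O_1,\dots,O_g$, the mixture
\[
g^{-1}\sum_{b=1}^g\ell_{O_b\omega_0}
\]
belongs to $H_1$. Let $P_1$ be the resulting law of the sample. We use the kernel $y(O,O')$ associated with the prior $\omega=O\omega_0$. Its conditional law given $O$ does not depend on $O$.

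Symmetric tensors of order four decompose under $SO(p)$ into irreducible spaces of dimensions $d_4$, $d_2$ and $1$. By \eqref{Psi}, the components of $\Psi_{\omega_0}$ satisfy $|\Psi_4|^2\sim p^2\rho^2/(3r)$ and $|\Psi_2|^2=O(\rho^2)$. By Schur orthogonality, the kernel $Q-\E Q$ has the nonzero eigenvalues $\frac38|\Psi_l|^2/d_l$, with multiplicities $d_l$, for $l=2,4$. By Lemma~\ref{l:overlap} and \eqref{Y}, it differs from $Y$ by $o(\rho^2)$ in Hilbert--Schmidt norm. It follows that
\begin{equation}\label{ybounds}
\E y^2\le(1+o(1))\frac{3\rho^4}{8r^2},\qquad\|y\|_{\rm op}=o(\rho^2),\qquad\|y\|_6\le C\rho^2 .
\end{equation}

Put $\zeta_i=\E(1+y)^i$ and $i_0=\lfloor c/\rho^2\rfloor$. For small $c$, \eqref{cmp} and Lemma~\ref{l:overlap} give $\zeta_{i_0}\le C$. Jensen's inequality below $i_0$, and \eqref{cmp} above it, then give
\begin{equation}\label{zeta}
\zeta_i\le e^{Ci\rho^2}\quad(i\le i_0),\qquad\zeta_i\le e^{Ci^2\rho^2}\quad(i>i_0).
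\end{equation}

\emph{Step 2: a high moment.} Let
\[
\Theta=\frac{\log g}{\log\log g},\qquad j_*=\lceil\Theta n/g\rceil,\qquad\bar y(O)=\frac1g\sum_{b=1}^gy(O,O_b').
\]
Note that $j_*\rho^2\le C\Theta$. Expanding the power gives $\E(1+\bar y)^{2j_*}=\E\prod_b\zeta_{N_b}$, where $(N_b)$ is multinomial with $2j_*$ trials and $g$ equally likely cells. By \eqref{zeta},
\[
\prod_b\zeta_{N_b}\le e^{C\Theta}\prod_b\big(1+e^{C\Theta N_b}1_{\{N_b>i_0\}}\big).
\]
For distinct cells and $i_1,\dots,i_l>i_0$,
\[
\Pr(N_{b_1}=i_1,\dots,N_{b_l}=i_l)\le\prod_h\frac{(2j_*/g)^{i_h}}{i_h!}\le\prod_h(C\Theta/g)^{i_h}.
\]
Since $\Theta=o(\log g)$ and $i_0\to\infty$, we obtain
\begin{equation}\label{high}
\E(1+\bar y)^{2j_*}\le e^{C\Theta}\Big\{1+\sum_{i>i_0}(C\Theta e^{C\Theta}/g)^i\Big\}^g=g^{o(1)} .
\end{equation}

\emph{Step 3: typical rotations and labels.} For $j\le j_*$, Taylor's formula and $\E_O\bar y=0$ give
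\begin{equation}\label{taylor}
\E_O(1+\bar y)^j\le1+\binom j2\E_O\bar y^2+\Delta,\qquad\Delta=j_*^3\,\E_O\big[|\bar y|^3\{1+(1+\bar y)^{j_*}\}\big].
\end{equation}
Given $O$, the terms of $\bar y$ are independent and centered, so $\|\bar y\|_6\le C\rho^2/\sqrt g$. By the Cauchy--Schwarz inequality and \eqref{high}, $\E(g\Delta)\le C\Theta^3g^{-1/2+o(1)}\to0$.

Next, expand $g\,\E_O\bar y^2$ as a double sum over $b$ and $b'$. The diagonal contributes exactly $\E y^2$. The rest is a degenerate $U$-statistic, with variance at most $2\|y\|_{\rm op}^2\E y^2=o(\rho^8)$. There is therefore a set $\mathcal B$ of rotations $(O_b')$, of probability tending to one, on which
\[
g\Delta=o(1),\qquad g\,\E_O\bar y^2\le(1+o(1))\,3\rho^4/(8r^2).
\]

Let $b_i\in\{1,\dots,g\}$ be the group of observation $i$, and let $n_b$ be the group sizes. Since $n/g\to\infty$,
\[
\Pr(\max_bn_b>j_*)\le g(e/\Theta)^{\Theta n/g}\to0 .
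\]
The variable $\sum_b\binom{n_b}2$ has mean $\binom n2/g$ and variance at most its mean. So there is a set $\mathcal A$ of labels, of probability tending to one, on which $\max n_b\le j_*$ and $\sum_b\binom{n_b}2\le(1+o(1))n^2/(2g)$.

\emph{Step 4: the second moment.} We condition on these events, in the manner of Banks et al.\ (2018). Define
\[
L=\E\Big\{1_{\mathcal A}1_{\mathcal B}\prod_{i=1}^n\ell_{O_{b_i}\omega_0}(x_i)/\bar\ell(x_i)\Big\},
\]
the expectation being over labels and rotations. Then $L\,dP_0$ is within $o(1)$ of $P_1$. The moment $\E_0L^2$ is the expectation of $\prod_i\{1+y(O_{b_i},O'_{b_i'})\}$ times four indicators. The product is nonnegative, so we may drop the restrictions on $(b_i')$ and on $(O_b)$. Averaging over these two families and using \eqref{taylor},
\[
\E_0L^2\le\E\Big\{1_{\mathcal A}1_{\mathcal B}\prod_{b=1}^g\E_O(1+\bar y)^{n_b}\Big\}\le\exp\Big\{\frac{3n^2\rho^4}{16g^2r^2}+o(1)\Big\}\to\exp\Big\{\frac{3t^2m^2}{16r^2}\Big\}.
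\]
Apply Lemma~\ref{l:np} with $T=W_2$, computed without a pilot, $b=\sqrt3\,t/4$ and $a=bm/(m-1)$. Its hypotheses on $T$ hold by Proposition~\ref{p:W2}, since the directions are uniform under $P_0$. Letting $m\to\infty$ gives $\limsup\beta_n\le\Phi(\sqrt3\,t/4-z_\alpha)$.\qed

\subsection{End of the proof of Theorem \ref{t:fixed}}

Take $m=K$ and $r=K-1$. We use a Gaussian matrix prior, as Hansen et al.\ (2026) do for one population. Let $e_1,\dots,e_K\in\mathbb R^r$ be the unit vertices of a centered regular simplex, so that $\av e_ae_a^\top=I/r$. Let $G_1,\dots,G_r$ be independent standard normal elements of $\cS_2$, and set
\[
A_a=\theta\sum_{i=1}^re_{ai}G_i,\qquad\theta^2=(1+p^{-1/4})\,p\rho/d .
\]
Condition on the event that $\max\|G_i\|\le2\sqrt p$ and $\|(\tr G_iG_j/d)_{ij}-I\|\le p^{-1/2}$. This event is rotation invariant, and its probability tends to one. It thus changes no limit in law, and it inflates nonnegative expectations by a factor of at most $1+o(1)$. The mixtures $\ell_\omega$ belong to $H_1$ and are local. For the likelihood ratio $L$ of this prior relative to $P_0$, \eqref{cmp} gives $\E_0L^2\le\E(1+\gamma Y)^n$.

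We first find the limit law of $nY$. The average $\E_OQ$ is $O(\rho^2)$ and, given $G'$, is proportional to $\sum_i|G_i|^2$, which concentrates. With Lemma~\ref{l:overlap} and \eqref{Y}, this shows that $nY=nQ-\E(nQ\mid G')+o_P(1)$, the expectation being under the unconditioned Gaussian law. Now
\[
nQ=\sum_{i=1}^r\ip{G_i}{\mathcal QG_i},\qquad\mathcal Q=\frac{n\theta^4}{4r^2}\sum_{j=1}^r\Big(\tfrac12G_j'\otimes G_j'+\Gamma_j\Big),\qquad\Gamma_j(B)=(G_j'BG_j')^\circ ,
\]
and $n\theta^4d/(4r^2)\to\lambda^2$. We have $\|\Gamma_j\|=O(p)$ and
\[
\tr\Gamma_j\Gamma_{k}=\tfrac12(\tr G_j'G_{k}')^2+O(p^3)=\tfrac12d^2\{\delta_{jk}+o(1)\}.
\]
So $\mathcal Q$ has $r$ eigenvalues tending to $\lambda^2/2$. The others are $O(1/p)$, and the sum of their squares tends to $r\lambda^4/2$. Diagonalizing $\mathcal Q$ and applying Lyapunov's theorem,
\[
nY\xrightarrow{D}Y_\infty=\tfrac12\lambda^2(\chi^2_{r^2}-r^2)+r\lambda^2Z,
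\]
where $Z$ is an independent standard normal variable. Direct integration gives $\E e^{Y_\infty}=e^{s^2}$.

It remains to check uniform integrability. We have $X^2\le\frac14\theta^4\sum_{i,j}(\tr G_iG_j')^2$. Given $G'$, therefore, $nX^2/2$ is at most $r^2\lambda^2/2+o(1)$ times a $\chi^2_{r^2}$ variable. By Lemma~\ref{l:overlap}, every exponential moment of $nR$ is bounded. As $r\lambda<1$, H\"older's inequality and \eqref{cmp} bound $(1+\gamma Y)^n$ in $L^{1+\delta}$ for some $\delta>0$. Hence $\limsup\E_0L^2\le e^{s^2}$. Apply Lemma~\ref{l:np} with $T=T_N$, $a=s$ and $b=s_{(N)}$, and let $N\to\infty$.\qed

\subsection{Proof of Theorem \ref{t:scale}}

Both priors above satisfy $\E V_J=I$, so that $\rho^*=\rho(P)$, and their null distributions are scale mixtures. The upper bounds on $\beta_n$ thus hold for $\beta_n^*$. Monotonicity and a passage to subsequences give the first assertion.

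For the second, put $v_{ab}=\tr(V_aV_b)/p$, $\bar v=\E v_{JJ'}$ and $\eta^*=\Var\,v_{JJ'}$. Keeping only the doubly centered part of $v_{JJ'}$ and arguing as in \eqref{eta} gives $\eta^*\ge\rho^{*2}/K$.

For $x=V_b^{1/2}z$ and $l=1,2$, we have $(p/|x|^2)^l=1-l(|x|^2/p-1)+O_{L^2}(1/p)$. By Wick's formula, $\Cov\{(u^\top x)^{2l},|x|^2\}=O(1)$ for a unit vector $u$, and $\Cov(x^\top V_ax,|x|^2)=O(p)$. Consequently, with $w=u_1^\top V_{J_2}u_1$ and uniform remainders,
\[
\E(\xi_{12}^{2l}\mid u_1,J_2)=(2l-1)!!\,w^l+O(1/p),\qquad\E\{(w-v_{J_1J_2})^l\mid J_1,J_2\}=O(1/p).
\]
Let $H=\xi^4-6\bar v\xi^2+3\bar v^2$. Given $(u_1,J_2)$, the kernels $H$ and $\xi^2-\bar v$ have means $3(w-\bar v)^2+O(1/p)$ and $w-\bar v+O(1/p)$. Their expectations are thus $3\eta^*+O(1/p)$ and $O(1/p)$. Since $w$ is bounded, their first Hoeffding projections have variances $O(\eta^*+1/p)$. Both kernels are bounded in $L^2$. The variance formula for $U$-statistics and the identity $S_n=\overline H-3(\overline{\xi^2}-\bar v)^2$ yield, uniformly,
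\[
nS_n=3n\eta^*+O_P(1+\sqrt{n\eta^*}).
\]
Under the null, $\eta^*=0$ and $nS_n$ is tight. Under the alternative, $n\eta^*\to\infty$ and so $nS_n\to\infty$ in probability.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.

Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. \emph{Electron. J. Probab.} 23.

Banfield, J. D. and Raftery, A. E. (1993). Model-based Gaussian and non-Gaussian clustering. \emph{Biometrics} 49.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64.

Boedihardjo, M. T., Kileel, J. and Tombs, V. (2026). Testing the mixture model hypothesis via spectral gap. arXiv:2603.03245.

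Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19.

Cohen-Steiner, D. and de Vitis, A. C. (2019). Spectral properties of radial kernels and clustering in high dimensions. arXiv:1906.10583.

Ebner, B., Garc\'ia-Portugu\'es, E. and Verdebout, T. (2025). High-dimensional Sobolev tests on hyperspheres. Preprint.

Gin\'e, E. (1975). Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. \emph{Ann. Statist.} 3.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Hu, J., Li, W., Liu, Z. and Zhou, W. (2019). High-dimensional covariance matrices in elliptical distributions with application to spherical test. \emph{Ann. Statist.} 47.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4.

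Kammoun, A. and Couillet, R. (2023). Covariance discriminative power of kernel clustering methods. \emph{Electron. J. Stat.} 17.

Li, W. and Yao, J. (2018). On structure testing for component covariance matrices of a high-dimensional mixture. \emph{J. R. Stat. Soc. B} 80. arXiv:1705.04784.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.

Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. \emph{Bernoulli} 22.

Wang, S. and Lopes, M. E. (2024). Testing elliptical models in high dimensions. arXiv:2408.05514.

Wu, W., Yang, B., Deng, M. and Guo, X. (2026). A new test for high-dimensional elliptical distributions. arXiv:2607.11304.

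Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.

Yin, Y. and Zhou, W. (2026). Traces of complex dependence: the GHOST framework for high-dimensional covariance inference. arXiv:2605.11372.

Zhang, H. and Feng, L. (2026). High-dimensional tests for elliptical models via radial--directional dependence. arXiv:2605.03592.

}
\end{document}
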